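# A SHORT CONVERGENCE PROOF FOR A FEASIBLE SEQUENTIAL LINEAR EQUATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the feasible sequential linear equation method of Yang, Li, and Qi: every accumulation point of the primal-dual iterates is a KKT pair. The hypotheses are those in force in their paper, namely a bounded feasible set, linearly independent active gradients, bounded and uniformly positive definite Hessian estimates, and a uniform bound on the inverse coefficient matrices. The proof uses one identity and one line search, carried out at the limit point. It also shows that the last bound is necessary for all primal accumulation points to be KKT points. The original paper presents this bound as a consequence of the other hypotheses. A convex example shows that it is not, and that the theorem fails without it. Under strict complementarity, second order sufficiency, and the original conditions on the Hessian estimates, we derive the two-step superlinear, Q-superlinear, and Q-quadratic rates from a single estimate.

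**Key words.** sequential linear equation algorithm, working set, global convergence, superlinear convergence

**AMS subject classifications.** 90C30, 65K10

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. This paper concerns the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0 .$$

Write $\mathcal F$ for its feasible set, $L(x,\lambda):=f(x)+\lambda^Tg(x)$ for its Lagrangian, $I:=\{1,\dots,m\}$, and $I_0(x):=\{i\in I\mid g_i(x)=0\}$. The KKT pairs of (P) are the zeros of

$$\Phi(x,\lambda):=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-g(x),\lambda\}\end{pmatrix},$$

and the first member of such a pair is a KKT point. Two hypotheses on (P) are always in force.

*Assumption A1.* $\mathcal F$ is bounded, hence compact.

*Assumption A2.* The family $\{\nabla g_i(x)\}_{i\in I_0(x)}$ is linearly independent whenever $x\in\mathcal F$.

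Feasible QP-free methods solve (P) through linear systems in place of quadratic programs. Panier, Tits, and Herskovits [9] gave such a method and proved convergence to KKT points when there are finitely many stationary points. Qi and Qi [12] removed this restriction. Yang, Li, and Qi [17] then introduced the feasible sequential linear equation (FSLE) method, whose coefficient matrix $V_k$ involves only a working set of constraints. Later work has changed the working set [19] and carried the method of [12] to manifolds [15].

The main theorem of [17], Theorem 3.4 there, says that every accumulation point of the primal-dual FSLE iterates is a KKT pair. Its proof uses formulas for the blocks of $V_k^{-1}$, a separate criterion for a limit to be a KKT point, and uniform mean value estimates along the search arcs, adapted from [9]. The rate theorems [17, Theorems 4.8 and 4.9] also rely on active set identification [4], isolatedness of KKT points [13], a lemma on isolated accumulation points [7], and known rate theorems [5, 14]. For the two-step rate, the reader is referred to a proof in [9].

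One hypothesis needs comment. From the paragraph following its Assumption A3 onward, [17] works under the bound

$$\|V_k^{-1}\|\le\tilde M\qquad\forall\,k. \tag{1.1}$$

That paragraph argues that (1.1) follows from the other assumptions. It does not, and section 5 shows that the theorem is false if (1.1) is deleted. We therefore prove the theorem under (1.1), as [17] does, although we need the bound only along the subsequence in question.

The simplifications are the following.

- One identity shows that the predicted decrease of $f$ dominates $\|\Phi\|^2$. This replaces the block formulas and the separate KKT criterion.
- We pass to the limit first and search along the limiting arc. No uniform estimate along the arcs is needed.
- Constraints with positive multipliers are identified directly from the definition of $\Phi$, with no error bound or second order condition.
- One estimate gives all three rates.

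The global proof quotes no result from the literature. The local proof quotes only the textbook second order sufficiency theorem.

The underlying ideas have precedents. Obtaining a uniform decrease near a nonoptimal point by continuity is the principle of the convergence theorems of Zangwill [18] and Polak [10]. Enclosing a working set between the strongly active and the active constraints is familiar from [5]. Our proof that the whole sequence converges is a capture argument in the spirit of [1, 7]. The rate estimate follows the projected approach of [2, 11, 14]; see also [6, 16]. Our contribution is the short route through these ideas, the necessity of (1.1), and the example.

Section 2 recalls the algorithm. Sections 3 and 4 treat global and superlinear convergence, section 5 contains the example, and section 6 concludes.

As for notation, norms are Euclidean, $E$ is the identity matrix, and $e$ is a vector of ones of suitable length. For $A\subseteq I$, $g_A$ is the corresponding subvector of $g$, and $\nabla g_A$ has columns $\nabla g_i$, $i\in A$. An empty determinant equals 1.

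## 2. Algorithm.

For $x\in\mathcal F$ and $\epsilon>0$, put

$$M(x):=\nabla g(x)^T\nabla g(x)+\operatorname{diag}(g(x))^2,\qquad \lambda(x):=-M(x)^{-1}\nabla g(x)^T\nabla f(x),$$

$$\rho(x):=\|\Phi(x,\lambda(x))\|^{1/2},\qquad A(x;\epsilon):=\{i\in I\mid g_i(x)+\epsilon\rho(x)\ge0\}.$$

We include a proof of the following standard facts.

PROPOSITION 2.1. (i) *The function $\lambda$ is defined and $C^1$ near $\mathcal F$, and $\lambda(x^*)=\lambda^*$ for every KKT pair $(x^*,\lambda^*)$. Hence $\rho$ is continuous on $\mathcal F$ and vanishes exactly at the KKT points.*

(ii) *There is $\bar\epsilon>0$ such that $\det(\nabla g_A(x)^T\nabla g_A(x))\ge\bar\epsilon$ whenever $x\in\mathcal F$, $0<\epsilon\le\bar\epsilon$, and $A=A(x;\epsilon)$.*

*Proof.* (i) By A2, the form $\langle z,M(x)z\rangle=\|\nabla g(x)z\|^2+\sum_i g_i(x)^2z_i^2$ is positive definite for $x\in\mathcal F$. At a KKT pair, $M(x^*)\lambda^*=-\nabla g(x^*)^T\nabla f(x^*)$.

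(ii) Otherwise the determinants tend to zero along some $y^j\in\mathcal F$ and $\epsilon_j\to0$. We may assume that $y^j\to y$ and that $A(y^j;\epsilon_j)=A$ is constant. Since $\rho$ is bounded, $A\subseteq I_0(y)$. The determinant vanishes at $y$, contrary to A2. ∎

ALGORITHM 2.1 (Yang, Li, and Qi [17]).

*Parameters.* $\beta,\vartheta,\sigma\in(0,1)$, $\mu\in(0,1/2)$, $\nu>2$, $\tau\in(2,3)$.

*Data.* $x^1$ with $g(x^1)<0$, a symmetric positive definite $H_1$, and $\epsilon^0>0$. Start with $k=1$.

*Step 1.* Let $\epsilon^k$ be the first $\epsilon$ among $\epsilon^{k-1},\sigma\epsilon^{k-1},\sigma^2\epsilon^{k-1},\dots$ for which $\nabla g_{A(x^k;\epsilon)}(x^k)$ has full column rank. Put

$$A^k:=A(x^k;\epsilon^k),\qquad N_k:=\nabla g_{A^k}(x^k),\qquad V_k:=\begin{pmatrix}H_k&N_k\\N_k^T&0\end{pmatrix}.$$

*Step 2.* Solve the following system for three vectors $c$, extending each multiplier by zero outside $A^k$:

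$$V_k\begin{pmatrix}d\\z_{A^k}\end{pmatrix}=\begin{pmatrix}-\nabla f(x^k)\\c\end{pmatrix}. \tag{2.1}$$

(i) Obtain $(d^{k0},z^{k0})$ from $c=0$.

(ii) Obtain $(d^{k1},z^{k1})$ from $c=\varphi^k$, and stop if $d^{k1}=0$. Here, for $i\in A^k$,

$$\varphi_i^k:=\begin{cases}z_i^{k0}&\text{if }z_i^{k0}<0,\\-g_i(x^k)&\text{if }z_i^{k0}>0,\\0&\text{if }z_i^{k0}=0.\end{cases}$$

(iii) Obtain $(d^k,z^k)$ from $c=\varphi^k-\delta_ke$, where

$$\gamma_k:=-\langle\nabla f(x^k),d^{k1}\rangle,\qquad \delta_k:=\frac{(1-\vartheta)\gamma_k\|d^{k1}\|^\nu}{1+\|d^{k1}\|^\nu|e^Tz^{k0}|}. \tag{2.2}$$

*Step 3.* Let $\hat d^k$ be the $d$-part of the solution of

$$V_k\begin{pmatrix}d\\z_{A^k}\end{pmatrix}=\begin{pmatrix}0\\-\|d^k\|^\tau e-g_{A^k}(x^k+d^k)\end{pmatrix}. \tag{2.3}$$

Reset $\hat d^k$ to zero if $\|\hat d^k\|>\|d^k\|$.

*Step 4.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

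$$f(x^k+td^k+t^2\hat d^k)\le f(x^k)+\mu t\langle\nabla f(x^k),d^k\rangle,\qquad g(x^k+td^k+t^2\hat d^k)<0. \tag{2.4}$$

*Step 5.* Put $x^{k+1}:=x^k+t_kd^k+t_k^2\hat d^k$, choose a symmetric positive definite $H_{k+1}$, increase $k$, and return to Step 1.

The hypothesis of [17] on the matrices $H_k$ is assumed from now on.

*Assumption A3.* The eigenvalues of all $H_k$ lie in a fixed interval $[C_1,C_2]$ with $C_1>0$.

*Remarks.* (i) In [17], $(d^k,z^k)$ is the affine combination of the solutions for $c=\varphi^k$ and $c=\varphi^k-\|d^{k1}\|^\nu e$, with weight $\delta_k/\|d^{k1}\|^\nu$ on the second. By linearity this is Step 2(iii).

(ii) By Proposition 2.1(ii), Step 1 terminates, and

$$\underline\epsilon:=\min\{\epsilon^0,\sigma\bar\epsilon\}\le\epsilon^k\le\epsilon^0. \tag{2.5}$$

(iii) A matrix of the form $V_k$ is nonsingular when $H_k$ is positive definite and $N_k$ has full column rank. By A1, A3, and compactness, $\|V_k^{-1}\|$ is therefore bounded on any set of indices on which $\det(N_k^TN_k)$ is bounded away from zero.

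All the algebra needed for global convergence is in the next lemma.

LEMMA 2.2. (i) $\|\Phi(x^k,z^{k0})\|^2\le\max\{1,C_2\}\,\gamma_k$.

(ii) $\langle\nabla f(x^k),d^k\rangle\le-\vartheta\gamma_k$, *and* $\langle\nabla g_i(x^k),d^k\rangle\le-g_i(x^k)-\delta_k$ *for* $i\in A^k$.

*Proof.* Let $(d,z)$ solve (2.1). The vector $H_k(d-d^{k0})$ lies in the range of $N_k$, so it is orthogonal to $d^{k0}$. Multiplying $-\nabla f(x^k)=H_kd^{k0}+N_kz^{k0}_{A^k}$ by $d$ therefore gives

$$-\langle\nabla f(x^k),d\rangle=\langle d^{k0},H_kd^{k0}\rangle+\langle z_{A^k}^{k0},c\rangle. \tag{2.6}$$

For $c=\varphi^k$ the left side is $\gamma_k$. Now

$$\|\nabla_xL(x^k,z^{k0})\|^2=\|H_kd^{k0}\|^2\le C_2\langle d^{k0},H_kd^{k0}\rangle .$$

Since $g(x^k)<0$, each case in the definition of $\varphi_i^k$ gives $(\min\{-g_i(x^k),z_i^{k0}\})^2\le z_i^{k0}\varphi_i^k$ for $i\in A^k$. For $i\notin A^k$ the minimum is zero. Summing proves (i).

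For $c=\varphi^k-\delta_ke$, (2.6) and (2.2) give

$$\langle\nabla f(x^k),d^k\rangle=-\gamma_k+\delta_ke^Tz^{k0}\le-\vartheta\gamma_k.$$

The last claim holds because $\varphi_i^k\le-g_i(x^k)$. ∎

If the algorithm stops, then $\gamma_k=0$, and $(x^k,z^{k0})$ is a KKT pair by (i). Conversely, if $\gamma_k=0$, then (i) and $g(x^k)<0$ give $z^{k0}=0$ and $\nabla f(x^k)=0$, so $d^{k1}=0$. Thus Step 4 is reached only with a descent direction at a strictly feasible point, and it terminates.

From here on the sequence $\{x^k\}$ is taken to be infinite. The values $f(x^k)$ decrease strictly and, by A1, converge.

## 3. Global convergence.

We first record how the algorithm behaves near a KKT point. The same lemma starts the local analysis in section 4.

LEMMA 3.1. *Let $(x^*,\lambda^*)$ be a KKT pair. There is a constant $C$ such that, whenever $x^k$ is close enough to $x^*$,*

$$\{i\mid\lambda_i^*>0\}\subseteq A^k\subseteq I_0(x^*),\qquad\|V_k^{-1}\|\le C,\qquad\|z^{k0}-\lambda^*\|\le C\|x^k-x^*\|.$$

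*Proof.* The second inclusion follows from $\rho(x^*)=0$ and $\epsilon^k\le\epsilon^0$. With A2 and Remark (iii), it bounds $\|V_k^{-1}\|$.

If $\lambda_i^*>0$, then near $x^*$ we have $|g_i(x^k)|\le\min\{\lambda_i(x^k),\underline\epsilon^2\}$. So $|g_i(x^k)|$ is a component of $\Phi(x^k,\lambda(x^k))$, and

$$\epsilon^k\rho(x^k)\ge\underline\epsilon\,|g_i(x^k)|^{1/2}\ge|g_i(x^k)|.$$

This is the first inclusion. It shows that $\lambda^*$ vanishes outside $A^k$, whence

$$V_k\begin{pmatrix}d^{k0}\\(z^{k0}-\lambda^*)_{A^k}\end{pmatrix}=\begin{pmatrix}-\nabla_xL(x^k,\lambda^*)\\0\end{pmatrix}=O(\|x^k-x^*\|).\qquad∎$$

The last sentence of the following theorem is Theorem 3.4 of [17].

THEOREM 3.2. *Let Assumptions A1–A3 hold, and let $\{x^k\}_K\to x^*$. Then $x^*$ is a KKT point if and only if $\{\|V_k^{-1}\|\}_K$ is bounded, and in that case $\{z^{k0}\}_K\to\lambda(x^*)$. In particular, under (1.1) every accumulation point of $\{(x^k,z^{k0})\}$ is a KKT pair of (P).*

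*Proof.* If $x^*$ is a KKT point, Lemma 3.1 gives both the bound and the limit of the multipliers.

Suppose now that $\{\|V_k^{-1}\|\}_K$ is bounded and that $x^*$ is not a KKT point. The vectors $z^{k0}$, $d^{k1}$, $d^k$, and $\hat d^k$ are bounded on $K$. After shrinking $K$, they converge to some $z^*$, $d^{*1}$, $d^*$, and $\hat d^*$. Since $\Phi(x^*,z^*)\ne0$, Lemma 2.2(i) shows that $\{\gamma_k\}_K$ has a limit $\gamma>0$. Hence $d^{*1}\ne0$, and by (2.2) $\{\delta_k\}_K$ has a limit $\delta>0$.

Since $\rho(x^*)>0$ and $\epsilon^k\ge\underline\epsilon$, we have $I_0(x^*)\subseteq A^k$ for large $k\in K$. In the limit, Lemma 2.2(ii) becomes

$$\langle\nabla f(x^*),d^*\rangle\le-\vartheta\gamma<0,\qquad\langle\nabla g_i(x^*),d^*\rangle\le-\delta<0\quad\forall\,i\in I_0(x^*).$$

We can therefore fix one $t=\beta^j$ so small that

$$f(x^*+td^*+t^2\hat d^*)<f(x^*)+\mu t\langle\nabla f(x^*),d^*\rangle,\qquad g(x^*+td^*+t^2\hat d^*)<0.$$

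These inequalities are strict, so this same $t$ satisfies (2.4) for all large $k\in K$. For those $k$ we get $t_k\ge t$ and

$$f(x^k)-f(x^{k+1})\ge\mu t\vartheta\gamma_k\to\mu t\vartheta\gamma>0.$$

This contradicts the convergence of $\{f(x^k)\}$. ∎

COROLLARY 3.3. *Under Assumptions A1–A3, all accumulation points of $\{x^k\}$ are KKT points if and only if (1.1) holds. The bound (1.1), and with it the conclusion of Theorem 3.2, holds in each of the following cases:*

(i) $\epsilon^0\le\bar\epsilon$;

(ii) *the rank test in Step 1 is replaced by $\det(\nabla g_A(x^k)^T\nabla g_A(x^k))\ge\epsilon$, where $A=A(x^k;\epsilon)$.*

*Proof.* The equivalence follows from Theorem 3.2 and the compactness of $\mathcal F$. In case (ii), Proposition 2.1(ii) shows that Step 1 still terminates and that (2.5) holds. Together with the full rank of $N_k$, this is all we have used about the test. In both cases $\det(N_k^TN_k)\ge\underline\epsilon$, so Remark (iii) applies. ∎

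Determinant tests like the one in (ii) are a known device in gradient projection methods, and we claim no novelty for it.

## 4. Superlinear convergence.

In this section $x^*$ is an accumulation point of $\{x^k\}$ that is a KKT point. Under (1.1) every accumulation point qualifies. Put

$$\lambda^*:=\lambda(x^*),\qquad I_0:=I_0(x^*),\qquad W:=\nabla^2_{xx}L(x^*,\lambda^*),\qquad\xi^k:=x^k-x^*.$$

As in the rate theorems of [17], we assume the following throughout the section.

*Assumption A4.* $\lambda_i^*>0$ for all $i\in I_0$.

*Assumption A5.* $\langle u,Wu\rangle>0$ for all $u\ne0$ with $\nabla g_{I_0}(x^*)^Tu=0$.

The second order sufficiency theorem [8, Theorem 12.6] states that a KKT point satisfying A4 and A5 is a strict local minimizer of (P).

PROPOSITION 4.1. *Under Assumptions A1–A5, $x^k\to x^*$. For large $k$ we have $A^k=I_0$ and*

$$\nabla_xL(x^k,z^k)=-H_kd^k,\qquad N_k^Td^k=-g_{I_0}(x^k)+O(\|d^k\|^3), \tag{4.1}$$

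$$\|d^k\|+\|z^k-\lambda^*\|+\|\xi^{k+1}\|=O(\|\xi^k\|). \tag{4.2}$$

*Proof.* First let $x^k$ be any iterate close to $x^*$. Lemma 3.1 and A4 give $A^k=I_0$ and $z^{k0}_{I_0}>0$. So $\varphi^k=-g_{I_0}(x^k)$, and

$$\begin{pmatrix}d^{k1}\\(z^{k1}-\lambda^*)_{I_0}\end{pmatrix}=-V_k^{-1}\begin{pmatrix}\nabla_xL(x^k,\lambda^*)\\g_{I_0}(x^k)\end{pmatrix}=O(\|\xi^k\|).$$

The pair $(d^k,z^k)$ differs from $(d^{k1},z^{k1})$ by $O(\delta_k)$, and $\delta_k\le\gamma_k\|d^{k1}\|^\nu=O(\|d^{k1}\|^3)$. Hence $\|d^{k1}\|\le2\|d^k\|$ and $\delta_k=O(\|d^k\|^3)$. Since $\|x^{k+1}-x^k\|\le2\|d^k\|$, both (4.1) and (4.2) hold for all such iterates. In particular, $\|\xi^{k+1}\|\le C\|\xi^k\|$ near $x^*$, for some $C>1$.

Every accumulation point is feasible and has objective value $f(x^*)$, and $x^*$ is a strict local minimizer. So for small $r>0$ the shell $r\le\|x-x^*\|\le Cr$ contains no accumulation point, and hence only finitely many iterates. The sequence visits the ball $\|x-x^*\|<r$ infinitely often and can leave it only by landing in the shell. It therefore stays in the ball eventually. As $r$ is arbitrarily small, $x^k\to x^*$. ∎

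Let $P_k:=E-N_k(N_k^TN_k)^{-1}N_k^T$. The two conditions of [17] on the accuracy of $H_k$ are as follows.

*Assumption A6′.* $\|P_k(H_k-W)P_kd^k\|=o(\|d^k\|)$.

*Assumption A6.* $\|P_k(H_k-W)d^k\|=o(\|d^k\|)$.

By (4.1),

$$\|(E-P_k)d^k\|=O(\|g_{I_0}(x^k)\|+\|d^k\|^3). \tag{4.3}$$

Thus each of A6′ and A6 implies

$$\|P_k(H_k-W)d^k\|=o(\|d^k\|)+O(\|g_{I_0}(x^k)\|). \tag{4.4}$$

PROPOSITION 4.2. *Under Assumptions A1–A5 and (4.4), for large $k$ we have*

$$t_k=1,\qquad\|\hat d^k\|=O(\|d^k\|^2),\qquad\|g_{I_0}(x^{k+1})\|=O(\|d^k\|^\tau).$$

*Proof.* We drop the index $k$ and put $y:=x+d+\hat d$. By (4.1), $g_{I_0}(x+d)=O(\|d\|^2)$. So the solution of (2.3) is $O(\|d\|^2)$ and is not reset, and

$$g_{I_0}(y)=g_{I_0}(x+d)+N^T\hat d+O(\|d\|^3)=-\|d\|^\tau e+O(\|d\|^3).$$

As $\tau<3$, this is negative. The other components of $g(y)$ are negative because $y\to x^*$. It remains to check the first inequality of (2.4) for $t=1$.

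As $\tau>2$, we have $f(y)=L(y,z)+o(\|d\|^2)$. Expanding $L(\cdot,z)$ at $x$, with (4.1) and $z\to\lambda^*$, gives

$$f(y)-f(x)=\langle z,g(x)\rangle-\langle d,Hd\rangle+\tfrac12\langle d,Wd\rangle+o(\|d\|^2).$$

Also by (4.1), $\langle\nabla f(x),d\rangle=\langle z,g(x)\rangle-\langle d,Hd\rangle+o(\|d\|^2)$. Therefore

$$\begin{aligned}f(y)-f(x)-\mu\langle\nabla f(x),d\rangle={}&(1-\mu)\langle z,g(x)\rangle-(\tfrac12-\mu)\langle d,Hd\rangle\\&-\tfrac12\langle d,(H-W)d\rangle+o(\|d\|^2).\end{aligned}$$

Let $s:=\|g_{I_0}(x)\|+\|d\|^2$. By A3, A4, and $g(x)<0$, the first two terms on the right sum to at most $-\kappa s$ for a constant $\kappa>0$. By (4.3) and (4.4),

$$\langle d,(H-W)d\rangle=\langle d,P(H-W)d\rangle+\langle(E-P)d,(H-W)d\rangle=o(s).$$

Hence $f(y)-f(x)-\mu\langle\nabla f(x),d\rangle<0$ for large $k$. ∎

The next theorem contains Theorems 4.8 and 4.9 of [17].

THEOREM 4.3. *Let Assumptions A1–A3 hold, and let the accumulation point $x^*$ be a KKT point satisfying A4 and A5.*

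(i) *Under A6′, $\|x^{k+2}-x^*\|=o(\|x^k-x^*\|)$.*

(ii) *Under A6, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

(iii) *If $\nabla^2f$ and all $\nabla^2g_i$ are Lipschitz near $x^*$, and $H_k=\nabla_{xx}^2L(x^k,\lambda(x^k))$ for large $k$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* In case (iii), $\|H_k-W\|=O(\|\xi^k\|)$, so A6 holds. Thus Proposition 4.2 applies in all three cases.

Let $P_*$ and $N_*$ be the limits of $P_k$ and $N_k$. If $P_*Wu=0$ and $N_*^Tu=0$, then $u=P_*u$ and $\langle u,Wu\rangle=0$, so $u=0$ by A5. Hence there is $C$ such that, for large $k$,

$$\|u\|\le C(\|P_kWu\|+\|N_k^Tu\|)\qquad\forall\,u\in\mathbb R^n.$$

Take $u:=\xi^k+d^k=\xi^{k+1}-\hat d^k$, and put $r^k:=\nabla_xL(x^k,\lambda^*)-W\xi^k=o(\|\xi^k\|)$. Since $P_kN_k=0$, the first equation of (4.1) gives $P_k(H_kd^k+W\xi^k+r^k)=0$, that is,

$$P_kWu=-P_k(H_k-W)d^k-P_kr^k.$$

The second equation of (4.1), with (4.2) and $g_{I_0}(x^*)=0$, gives

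$$N_k^Tu=N_k^T\xi^k-g_{I_0}(x^k)+O(\|d^k\|^3)=O(\|\xi^k\|^2).$$

As $\|\hat d^k\|=O(\|\xi^k\|^2)$, we conclude that

$$\|\xi^{k+1}\|=O\big(\|P_k(H_k-W)d^k\|+\|r^k\|+\|\xi^k\|^2\big). \tag{4.5}$$

In case (ii), each term on the right is $o(\|\xi^k\|)$. In case (iii), each is $O(\|\xi^k\|^2)$. In case (i), we combine (4.5) with (4.4), Proposition 4.2, and (4.2) to get

$$\|\xi^{k+2}\|=o(\|\xi^{k+1}\|)+O(\|g_{I_0}(x^{k+1})\|)=o(\|\xi^{k+1}\|)+O(\|d^k\|^\tau)=o(\|\xi^k\|).\qquad∎$$

## 5. An example.

Far from a KKT point, the working set may contain inactive constraints, about which A2 says nothing. Their gradients can pass the rank test at every iterate and still become dependent in the limit. We now show that this happens, so that (1.1) cannot be deleted from Theorem 3.2. The mechanism resembles the stalling of Newton iterations at singular points studied in [3].

Write $x=(u,v)\in\mathbb R^2$, and let

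$$f(x)=\tfrac12\|x\|^2,\qquad g_1(x)=\tfrac12\|x\|^2-1,\qquad g_2(x)=v-2.$$

The feasible set is a disk on which $g_2<0$, so A1 and A2 hold. The origin is the only KKT point. Take

$$H_k=E,\quad\beta=\tfrac34,\quad\mu=\tfrac14,\quad\vartheta=\tfrac9{10},\quad\epsilon^0=3,\quad x^1=(\tfrac12,1),$$

with any admissible $\nu$, $\tau$, and $\sigma$.

PROPOSITION 5.1. *For these data, Assumptions A1–A3 hold, $z^{k0}=(-1,0)$ for all $k$, and $x^k\to(0,v^*)$ with $v^*\ge3/4$. The limit is not a KKT point.*

*Proof.* The set $S:=\{(u,v)\mid u\ne0,\ \tfrac34+u^2\le v\le1\}$ contains $x^1$. Suppose that $x^k=x=(u,v)\in S$ and $\epsilon^{k-1}=3$. Then $|u|\le\frac12$ and $\frac38\le-g_i(x)\le\frac54$ for $i=1,2$.

*The working set.* If $\|\Phi(x,\lambda)\|<\frac14$ for some $\lambda$, then $|\lambda_1|,|\lambda_2|<\frac14$. The second component of $\nabla_xL(x,\lambda)$ is then $(1+\lambda_1)v+\lambda_2>\frac5{16}$, a contradiction. So $\rho(x)\ge\frac12$ and $A(x;3)=\{1,2\}$. Since $\det\nabla g(x)=u\ne0$, Step 1 gives $\epsilon^k=3$.

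*The directions.* Step 2 yields

$$d^{k0}=0,\qquad z^{k0}=\varphi^k=(-1,0),\qquad d^{k1}=(-1/u,0),\qquad\gamma_k=1.$$

Thus $\delta:=\delta_k\in(0,\frac1{10})$ and

$$d^k=(-a/u,-\delta),\qquad a:=1+\delta(1-v)\ge1,\qquad\langle\nabla f(x),d^k\rangle=-(1+\delta).$$

In particular $\|d^k\|\ge2$. The second component of the direction given by (2.3) is $-\|d^k\|^\tau+2-v+\delta$. Its modulus exceeds $\|d^k\|^2-2\ge\|d^k\|$, so $\hat d^k$ is reset to zero.

*The step.* The first inequality of (2.4) is equivalent to

$$t\le T:=\frac32\cdot\frac{(1+\delta)u^2}{a^2+\delta^2u^2}.$$

It implies the second, because it decreases $\|x\|$. Since $T<1$, we have $\frac34T<t_k\le T$. Moreover,

$$a^2+\delta^2u^2\le a^2+a\delta v=a(1+\delta)\le1.1\,a^2,$$

so $aT/u^2\in[1.5,1.65]$ and $q:=at_k/u^2\in(1.125,1.65]$. The next iterate $(u',v')$ has $u'=(1-q)u$ and $v'=v-t_k\delta$. Hence

$$0<|u'|\le0.65\,|u|,\qquad v-0.165\,u^2\le v'<v.$$

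Since $0.165+0.65^2<1$, we get $v'-u'^2\ge v-u^2\ge\frac34$, so $x^{k+1}\in S$.

By induction all iterates lie in $S$. Their first components tend to zero, and their second components decrease to a limit $v^*\ge\frac34$. ∎

## 6. Conclusion.

Under the standing hypotheses of [17], including the bound (1.1), global convergence of the FSLE method follows from the identity (2.6), a direct look at the working set, and a line search at the limit point. The three local rates follow from (4.5) under the original additional assumptions.

The bound (1.1) is not implied by A1–A3. It holds exactly when all primal accumulation points are KKT points, and a small $\epsilon^0$ or a determinant test guarantees it. Our local analysis uses strict complementarity throughout, so the question raised in [17] of removing that assumption is not addressed here.
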